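\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\begin{center}
\Large\textsc{Estimating Dynamic Spillover Effects when Units Move between Clusters in Response to Past Shocks}

\bigskip
\normalsize Claude. Autonomous unpublished manuscript
\end{center}
\bigskip

{\footnotesize
\noindent\textsc{Abstract.} We study a linear panel model with $n$ units, $T$ periods, predetermined regressors, unit effects and cluster-by-time effects, in which cluster membership may respond to the unit effects and to past shocks. For every $T$ the slope can fail to be identified. This can happen with i.i.d.\ errors of known density, and with observed assignments that look like a lottery. We then introduce a transform that removes the cluster effects exactly and the unit effects up to a remainder with observed weights. Under second moment bounds, a rank condition, and a mixing condition on mobility with coefficient $\rho<1$, the resulting estimator has error of order $n^{-1/2}+\rho^{T-1}$. This is the minimax rate up to a factor of order $T^{5/2}$. For fixed $\rho$, uniform root-$n$ estimation therefore takes about $\log n/(2\log(1/\rho))$ periods. We also give a confidence set that is asymptotically valid without the mixing and rank conditions. It requires conditionally independent homoskedastic errors, mild conditions on the first-period design, and a known bound on the dispersion of the unit effects.

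\medskip
\noindent\textsc{Key words.} Spillover Effects; Dynamic Panels; Two-Way Fixed Effects; Endogenous Mobility; Feedback; Minimax Rates

\medskip
\noindent\textsc{JEL Classification: C12, C13, C23, C31}
\par}

\section{Introduction}

The outcomes of linked units can move together because one unit affects the other, or because the two share an environment. Possnig, Rot\u{a}rescu and Song (2022), henceforth PRS, separate these explanations in a short panel with unit effects and cluster-by-time effects. They use the model to ask in which direction distress travels between banks and industrial sectors. Their networks may be rewired in response to past outcomes, but their clusters are fixed. A footnote suggests that the same procedure would work if the clusters changed over time.

In many applications the clusters change for the same reasons as the networks. A firm that has had a bad year changes its main lender. A worker leaves an employer after a bad wage draw, and a pupil is placed in a class according to last year's score (Rothstein, 2010). Lender-by-year, employer-by-year and class-by-year effects are then coefficients on a large number of predetermined dummies. This paper asks how accurately the remaining coefficients, spillover effects among them, can be learned in this situation.

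Our first finding is that no finite number of periods guarantees identification. For every $T$ we construct two models with different coefficients and exactly the same distribution of the data. The errors are i.i.d.\ with a particular density that may be disclosed to the researcher, and the regressor of interest may follow any bounded rule. The construction works even when the observed assignment is, up to an exponentially small error, a fresh lottery into clusters of size $k\le\sqrt n$. Checking that past outcomes do not predict assignments therefore does not remove the problem.

Our second finding is that the ambiguity shrinks geometrically with $T$. We replace the Helmert transform by a backward recursion in which each shock is multiplied only by cluster averages formed before that shock was drawn. Let $\rho^2$ bound the expected between-cluster share of the variance of any variable determined by the instruments and the earlier clusters. Under second moment bounds and a rank condition, instrumental variables applied to the transformed data have error of order
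\begin{equation}\label{rate}
n^{-1/2}+\rho^{T-1}.
\end{equation}
No model of mobility is estimated, and the networks need not be sparse.

Our third finding is that, in the worst case under these conditions, no estimator improves on (\ref{rate}) by more than a factor of order $T^{5/2}$. Thus (\ref{rate}) is the minimax rate for fixed $T$. For fixed $\rho$, the panel length needed for uniform root-$n$ estimation is $(1+o(1))\log n/(2\log(1/\rho))$. For lottery-like mobility and fixed $T$, the requirement is that $k^{T-1}$ be at least of order $n$. This is roughly the point at which chains of cluster-mates, taken in calendar order, reach the whole population.

Finally, the weights on the unit effects that survive the transform are observed. We use them to construct a confidence set that needs neither mixing nor relevant instruments. It assumes conditionally independent homoskedastic errors, mild conditions on the first-period design, and a known bound on the dispersion of the unit effects.

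\medskip
\textbf{Literature Review}\medskip

The transforms of Anderson and Hsiao (1981) and Arellano and Bover (1995) remove unit effects while keeping predetermined instruments valid. Kuersteiner and Prucha (2020) and PRS carry this approach to networks. Mikusheva, S{\o}lvsten and Jing (2025) allow for many controls, which are taken to be strictly exogenous. Andrews, Li and Zheng (2026) develop identification-robust intervals with unit effects and common time effects. In our setting the many controls are themselves only predetermined.

The closest negative result is that of Chamberlain (2022), who shows that feedback can destroy point identification when there is more than one effect per unit. Lee (2025) derives bounds in such models, and Bonhomme, Dano and Graham (2023) find a related failure in binary choice. Our model has a single additive effect per unit, and we determine the order of the worst-case loss.

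The two-way effects literature that follows Abowd, Kramarz and Margolis (1999) mostly assumes exogenous mobility, including when firm effects vary by year (Engbom, Moser and Sauermann, 2023). Precision is then governed by the connectivity of a graph that ignores the order of moves (Jochmans and Weidner, 2019). Bonhomme, Lamadon and Manresa (2019) allow mobility to depend on earnings, using finitely many firm classes and Markov restrictions. A recent preprint, \emph{AKM When Mobility May Be Endogenous} (2027), studies what can be learned about time-invariant firm effects under selection. Bonhomme (2025) discusses sequential exogeneity in network settings as a direction for research. We are not aware of an earlier rate of convergence for the model considered here.

Several of our tools have precedents. Removing bias through a product of predictable contractions is the idea behind the decorrelated estimator of Deshpande, Mackey, Syrgkanis and Taddy (2018). The decay of products of averaging matrices is analyzed as in the gossip algorithms of Boyd, Ghosh, Prabhakar and Shah (2006). Our confidence set adds a worst-case bias allowance, as in Armstrong and Koles\'ar (2021). The lower bound splits posterior distributions in the manner of Aumann and Maschler (1995), with the added requirement that one split serve two models at once.

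Section 2 describes the model. Section 3 develops the estimator and the confidence set, and Section 4 gives the lower bounds. Section 5 concludes. All proofs are in the Supplemental Note.

\section{Spillover with Moving Clusters}

\subsection{A Linear Panel Model}

There are $n\ge2$ units and $T\ge2$ dates. At date $t$, unit $i$ belongs to cluster $\mu_t(i)$. Stacking the units, we have
\begin{equation}\label{model}
y_t=W_t\delta+u_t,\qquad u_t=v+f_t+\varepsilon_t,\qquad f_{i,t}=\pi_{t,\mu_t(i)},
\end{equation}
where $\delta\in\R^p$, $v$ is the vector of unit effects, and $\pi_{t,c}$ is the effect of cluster $c$ at date $t$. The researcher observes $(y_t,W_t,\mu_t)_{t\le T}$ and an $n\times p$ matrix of instruments $Z$ that is known at date 1, such as $Z=W_1$.

Let $(\F_t)$ be a filtration such that $\F_t$ contains $v$, $Z$, $(W_s,\mu_s,f_s)_{s\le t}$ and $(\varepsilon_s)_{s<t}$. We will assume that $\varepsilon_t$ has mean zero given $\F_t$. The regressors, the clusters and the cluster effects at date $t$ may thus depend on all unit effects and all earlier shocks.

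The model of PRS is obtained when the row $W_{i,t}^\top$ lists the unit's lagged outcome, averages of its neighbors' lagged outcomes along several networks, and covariates. With two groups, say banks and firms, each group has its own equation (\ref{model}). The firm equation contains the bank-to-firm coefficient $\beta_{BF}$, and the bank equation contains the reverse coefficient $\beta_{FB}$.

Let $P_t$ be the orthogonal projection that replaces each entry of a vector by its cluster average at date $t$, and let $M_t=I-P_t$. Then $M_tf_t=0$ and $P_t\one=\one$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\op}$ for the operator norm, and $\bar x$ for the average of the entries of $x$.

\subsection{Why the Usual Transforms Fail}

Suppose that each period is demeaned within its own clusters and the Helmert transform is then applied. The unit effects contribute
\[
\frac{1}{\sqrt{T(T-1)}}\sum_{s=2}^T Z^\top M_1P_sv
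\]
to the date-1 moment. If the clusters are drawn by independent lotteries into $n/k$ groups of size $k$, this term has conditional mean $\sqrt{(T-1)/T}\,\frac{n/k-1}{n-1}Z^\top M_1v$. It is of order $n/k$ whenever the instruments are correlated with the unit effects, whatever the value of $T$. So the procedure of PRS needs modification even when mobility is exogenous.

If $\mu_2$ were known at date 1, there would be an easy repair. One could regress $Z$ on the cluster dummies of both dates and use the residual as an instrument for the differenced equation. When $\mu_2$ responds to $\varepsilon_1$, so does that residual, and it is no longer a valid instrument.

\section{Estimation and Inference}

\subsection{Estimation}

For any sequence $a_1,\dots,a_T$ of vectors or matrices with $n$ rows, define
\begin{equation}\label{transform}
a_{T+1}^+=0,\qquad a_t^+=M_ta_t+P_ta_{t+1}^+\quad(t=T,\dots,2),\qquad a^*=M_1(a_1-a_2^+).
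\end{equation}
The vector $u_t^+$ is a proxy for $v$ built from dates $t$ and later. Date $t$ is informative about differences in $v$ within its clusters, but not about the cluster averages of $v$. The recursion takes those averages from the next date's proxy. If the clusters never change, $a^*$ is the within-cluster first difference.

Let $\hat\Gamma=Z^\top W^*/n$. When this matrix is invertible, our estimator is
\[
\hat\delta=\hat\Gamma^{-1}Z^\top y^*/n,
\]
and otherwise we set $\hat\delta=0$. Computing it takes one pass of cluster averaging per date.

\subsection{Inference on the Direction of Spillover}

Let $\Pi=P_T\cdots P_2M_1$, and let the columns of $Q$ be an orthonormal basis for the columns of $M_1Z$. For a candidate value $b$, put $u_t(b)=y_t-W_tb$. Let $\bar V$ be a known upper bound on the cross-sectional standard deviation of the unit effects. Define
\[
\hat\sigma^2(b)=\frac{\max\{0,\;u_1(b)^\top u^*(b)+\bar V\sqrt n\,\|\Pi u_1(b)\|\}}{\tr M_1}
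\]
and
\[
\mathcal C=\Big\{b\in\R^p:\ \|Q^\top u^*(b)\|\le\hat\sigma(b)\sqrt{2\chi^2_{p,1-\alpha}}+\bar V\sqrt n\,\|\Pi Q\|_{\op}\Big\},
\]
where $\chi^2_{p,1-\alpha}$ is the $1-\alpha$ quantile of $\chi^2(p)$. The last term allows for the part of $v$ that the transform leaves behind. It is computed from the realized moves.

With banks and firms, we construct one set for each equation at level $1-\alpha/2$. We declare a direction of spillover to be present if its coefficient is nonzero throughout the corresponding set. Under the conditions of Theorem \ref{thm:cs}(i) below, the familywise error rate is asymptotically at most $\alpha$.

\subsection{Asymptotic Theory}

The constants $p$, $\sigma$, $V$ and $K$ below do not depend on $n$. The panel length $T$ and the coefficient $\rho$ may.

\begin{assumption}\label{as:mom}
For each $t$, the following hold.

(i) $\E[\varepsilon_t\mid\F_t]=0$ and $\E[\varepsilon_t\varepsilon_t^\top\mid\F_t]\preceq\sigma^2I$.

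(ii) $\E\|v-\bar v\one\|^2\le V^2n$, $\E\|Z\|^2\le Kn$ and $\E\|W_t\|^2\le Kn$.
\end{assumption}

The cluster effects are unrestricted. The next condition says that mobility mixes the population. Let $\G_t=\sigma(Z,\mu_1,\dots,\mu_t)$.

\begin{assumption}\label{as:mix}
For $t=2,\dots,T$, almost surely, $x^\top\E[P_t\mid\G_{t-1}]x\le\rho^2\|x\|^2$ for all $x\perp\one$.
\end{assumption}

This condition involves only observed variables, and it permits strong feedback. Here are two examples, which are verified in Lemma \ref{lem:ex}.

\medskip
(A) Given $\G_{t-1}$, the partition at date $t$ is exchangeable across units and has at most $n/k$ clusters. Then we may take $\rho^2=1/k$. This covers lotteries. It also covers perfect sorting on $\varepsilon_{t-1}$, when these shocks are continuous and i.i.d.\ given $\F_{t-1}$.

(B) An arbitrary rule proposes clusters of at least two members. Independently, the units are paired at random ($n$ is even), and each pair exchanges places with probability $\eta$. Then we may take $\rho^2=1-\eta(1-\eta)$.
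\medskip

As a benchmark, consider a researcher who is told the cluster effects. She can use the Anderson--Hsiao estimator
\[
\tilde\delta=\tilde\Gamma^{-1}Z^\top M_1(y_1-y_2+f_2)/n,\qquad\tilde\Gamma=Z^\top M_1(W_1-W_2)/n.
\]

\begin{theorem}\label{thm:est}
Suppose that Assumptions \ref{as:mom} and \ref{as:mix} hold.

(i) For all $n$ and $T$,
\[
\E\big[\|\hat\Gamma(\hat\delta-\delta)\|\,1\{\det\hat\Gamma\ne0\}\big]\le\sqrt K\big(\sigma\sqrt{2/n}+V\rho^{T-1}\big).
\]
Hence $\hat\delta-\delta=O_P(n^{-1/2}+\rho^{T-1})$ under the rank condition $\hat\Gamma^{-1}=O_P(1)$.

(ii) If $\rho\to0$, $\sqrt n\rho^{T-1}\to0$ and $\tilde\Gamma^{-1}=O_P(1)$, then $\sqrt n(\hat\delta-\tilde\delta)\to_P0$.
\end{theorem}

The proof shows that $\hat\Gamma-\tilde\Gamma=O_P(\rho)$ as $\rho\to0$. Under strong mixing, our rank condition is therefore the usual one. For the confidence set we replace the mixing and rank conditions by the following.

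\begin{assumption}\label{as:clt}
(i) Given $\F_t$, the $\varepsilon_{i,t}$ are independent across $i$, with variance $\sigma^2>0$ and uniformly bounded fourth moments.

(ii) $M_1Z$ has rank $p$, the rows $Q_i$ of $Q$ satisfy $\max_i\|Q_i\|\to_P0$, and $\tr M_1/n$ is bounded away from zero.

(iii) $P\{\|v-\bar v\one\|\le V\sqrt n\}\to1$, and $\bar V>V$ is fixed.
\end{assumption}

\begin{theorem}\label{thm:cs}
Suppose that Assumptions \ref{as:mom} and \ref{as:clt} hold.

(i) $\liminf_{n\to\infty}P\{\delta\in\mathcal C\}\ge1-\alpha$.

(ii) If Assumption \ref{as:mix} also holds and $\sqrt n\rho^{T-1}\to0$, then $P\{\delta\in\mathcal C\}\to1-\alpha$.

(iii) If Assumption \ref{as:mix} also holds, $T$ is fixed and $\hat\Gamma^{-1}=O_P(1)$, then $\mathcal C$ lies in a ball around $\delta$ of radius $O_P(n^{-1/2}+\rho^{T-1})$.
\end{theorem}

\section{Limits to Identification}

\subsection{The Minimax Rate}

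One might hope to remove the term $\rho^{T-1}$ by using later instruments, nonlinear moment conditions, or the independence of the errors. We now show that this is impossible in general.

Let $\mathcal P(n,T,\rho)$ be the class of models (\ref{model}) with $p=1$, $|W_{i,t}|\le1$ and $Z=W_1$ that satisfy Assumption \ref{as:mom} with $\sigma=K=1$ and $V^2=2$, Assumption \ref{as:mix}, and $P\{|\hat\Gamma|\ge1/2\}\ge9/10$. Let $r^*(n,T,\rho)$ be the infimum of those $r$ for which some estimator $\check\delta$ satisfies $P\{|\check\delta-\delta|\le r\}\ge4/5$ throughout the class.

\begin{theorem}\label{thm:minimax}
There are absolute constants $c,C>0$ such that, for all $n\ge2$, $T\ge2$ and $\rho\in(0,1)$,
\[
cT^{-5/2}\big(n^{-1/2}+\rho^{T-1}\big)\le r^*(n,T,\rho)\le C\big(n^{-1/2}+\rho^{T-1}\big).
\]
If $n\rho^2\ge512T^3$, the class contains two models with the same distribution of the data whose values of $\delta$ differ by at least $cT^{-5/2}\rho^{T-1}$.
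\end{theorem}

Fix $\rho$ and let $T_n=\log n/(2\log(1/\rho))$. The theorem shows that $\sqrt n\,r^*$ is bounded if $T\ge1+T_n$, and diverges if $T\le(1-\epsilon)T_n$ for some $\epsilon>0$. The two equivalent models have at most two clusters per date. Each unit chooses between them independently, on the basis of its own effect and its own history.

\subsection{Mobility that Looks Random}

With a few large clusters, one can treat the cluster dummies as ordinary predetermined regressors and check a rank condition for them. With many small clusters, identification can fail even when the observed moves are as benign as possible.

For an integer $2\le k\le\sqrt n$ and large $n$, define a \emph{$k$-lottery} as follows. Order the units uniformly at random, cut the first $Gk$ into $G=\lfloor(n-16\sqrt n)/k\rfloor$ blocks of size $k$, and leave the others as singletons. The number of singletons lies between $16\sqrt n$ and $17\sqrt n$. By a \emph{regressor rule} we mean a sequence of probability kernels that draw $W_t$, together with any further observed variables, from the data observed before date $t$.

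\begin{theorem}\label{thm:lottery}
There are absolute constants $c>0$ and $n_0$, and a symmetric density $\varphi$ with unit variance and finite fourth moment, for which the following holds. Let $n\ge n_0$, $T\ge2$ and $2\le k\le\sqrt n$. Fix $\delta_0,e\in\R^p$, a regressor rule under which $|W_{i,t}^\top e|\le1$, and
\[
0<d\le cT^{-5/2}\big(c/\sqrt k\big)^{T-1}.
\]
Then there are two models (\ref{model}) with this regressor rule, one with $\delta=\delta_0+de$ and one with $\delta=\delta_0-de$, such that:

(i) in both, $\varepsilon_t$ is independent of $\F_t$ with i.i.d.\ entries of density $\varphi$, and $\E\|v\|^2\le2n$;

(ii) the data have exactly the same distribution in both;

(iii) at each date $t$, given $W_t$ and all earlier data, the law of the partition is within $e^{-c\sqrt n}$ of a $k$-lottery in total variation.
\end{theorem}

With $Z=W_1$, these models satisfy Assumption \ref{as:mix} with $\rho^2=1/k+18/\sqrt n$ for large $n$. For fixed $T$, the largest gap thus has the same order, $k^{-(T-1)/2}$, as the bias bound in Theorem \ref{thm:est}.

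The theorem bears directly on the direction of spillover. Let the units be firms with fixed links to banks, and let $W_{i,t}^\top e$ be the average demeaned lagged outcome of their banks. Suppose that the banks' outcomes lie in $[0,1]$ and are not affected by the firms. Taking $\delta_0=de$ shows that $\beta_{BF}=0$ and $\beta_{BF}=2d$ can generate the same data. Suppose instead that both groups move between clusters, that initial outcomes lie in $[0,1]$, and that links exist only at date 0. Applying the theorem to each group shows that $(\beta_{BF},\beta_{FB})=(2d,0)$ and $(0,2d)$ can generate the same data.

\section{Conclusion}

When units change clusters in response to past shocks, controlling for unit effects and cluster-by-time effects need not identify a spillover effect, or even its direction. Under moment, rank and mixing conditions, the worst-case loss is of order $\rho^{T-1}$ up to a polynomial factor in $T$, and a simple recursion attains it.

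Our lower bounds are worst-case statements. They do not say that identification fails at every distribution of the data. They use a bounded regressor and a particular non-Gaussian error density, and they leave the exact power of $T$ open.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Abowd, J., F. Kramarz and D. Margolis (1999): ``High Wage Workers and High Wage Firms,'' \emph{Econometrica}, 67, 251--333.
\item \emph{AKM When Mobility May Be Endogenous} (2027): arXiv:2612.39980.
\item Anderson, T. W. and C. Hsiao (1981): ``Estimation of Dynamic Models with Error Components,'' \emph{Journal of the American Statistical Association}, 76, 598--606.
\item Andrews, D. W. K., M. Li and Y. Zheng (2026): ``Robust Inference for the Regression Coefficients in Dynamic Panel Data Models,'' arXiv:2612.20343.
\item Arellano, M. and O. Bover (1995): ``Another Look at the Instrumental Variable Estimation of Error-Components Models,'' \emph{Journal of Econometrics}, 68, 29--51.
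\item Armstrong, T. and M. Koles\'ar (2021): ``Sensitivity Analysis Using Approximate Moment Condition Models,'' \emph{Quantitative Economics}, 12, 77--108.
\item Aumann, R. and M. Maschler (1995): \emph{Repeated Games with Incomplete Information}, MIT Press.
\item Bonhomme, S. (2025): ``Back to Feedback: Dynamics and Heterogeneity in Panel Data,'' working paper.
\item Bonhomme, S., K. Dano and B. Graham (2023): ``Identification in a Binary Choice Panel Data Model with a Predetermined Covariate,'' \emph{SERIEs}, 14, 315--351.
\item Bonhomme, S., T. Lamadon and E. Manresa (2019): ``A Distributional Framework for Matched Employer Employee Data,'' \emph{Econometrica}, 87, 699--739.
\item Boyd, S., A. Ghosh, B. Prabhakar and D. Shah (2006): ``Randomized Gossip Algorithms,'' \emph{IEEE Transactions on Information Theory}, 52, 2508--2530.
\item Chamberlain, G. (2022): ``Feedback in Panel Data Models,'' \emph{Journal of Econometrics}, 226, 4--20.
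\item Deshpande, Y., L. Mackey, V. Syrgkanis and M. Taddy (2018): ``Accurate Inference for Adaptive Linear Models,'' \emph{Proceedings of the 35th International Conference on Machine Learning}.
\item Engbom, N., C. Moser and J. Sauermann (2023): ``Firm Pay Dynamics,'' \emph{Journal of Econometrics}, 233, 396--423.
\item Hall, P. and C. C. Heyde (1980): \emph{Martingale Limit Theory and Its Application}, Academic Press.
\item Jochmans, K. and M. Weidner (2019): ``Fixed-Effect Regressions on Network Data,'' \emph{Econometrica}, 87, 1543--1560.
\item Kuersteiner, G. and I. Prucha (2020): ``Dynamic Spatial Panel Models: Networks, Common Shocks, and Sequential Exogeneity,'' \emph{Econometrica}, 88, 2109--2146.
\item Lee, W. (2025): ``Identification and Estimation of Dynamic Random Coefficient Models,'' working paper.
\item Mikusheva, A., M. S{\o}lvsten and B. Jing (2025): ``Estimation in Linear Models with Clustered Data,'' working paper.
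\item Possnig, C., A. Rot\u{a}rescu and K. Song (2022): ``Estimating Dynamic Spillover Effects along Multiple Networks in a Linear Panel Model,'' arXiv:2211.08995.
\item Rothstein, J. (2010): ``Teacher Quality in Educational Production: Tracking, Decay, and Student Achievement,'' \emph{Quarterly Journal of Economics}, 125, 175--214.
\end{list}}

\newpage
\begin{center}
\Large\textsc{Supplemental Note}
\end{center}

\appendix
\section{Mathematical Proofs}

The first lemma gives the main property of the transform. The weight on $\varepsilon_s$ involves no partition later than $\mu_s$.

\begin{lemma}\label{lem:rep}
Let $R_1$ be a matrix with $n$ rows, and let $R_s=P_sR_{s-1}$ for $s\ge2$. Then
\begin{align}
R_1^\top(u_1-u_2^+)&=R_1^\top f_1+R_1^\top\varepsilon_1-\sum_{s=2}^T(M_sR_{s-1})^\top\varepsilon_s+R_T^\top v,\label{rep}\\
R_t^\top R_t&=\sum_{s=t+1}^T(M_sR_{s-1})^\top(M_sR_{s-1})+R_T^\top R_T,\qquad 1\le t\le T.\label{energy}
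\end{align}
If $R_1^\top\one=0$, then $R_s^\top\one=0$ for all $s$. If in addition $R_1$ is $\G_1$-measurable and Assumption \ref{as:mix} holds, then
\begin{equation}\label{decay}
\E\|R_s\|^2\le\rho^{2(s-1)}\E\|R_1\|^2.
\end{equation}
\end{lemma}

\noindent\textbf{Proof:} Unrolling (\ref{transform}) gives, for any sequence $(a_t)$,
\begin{equation}\label{unroll}
R_1^\top a_2^+=\sum_{s=2}^T(M_sR_{s-1})^\top a_s.
\end{equation}
Take $a_s=v+f_s+\varepsilon_s$. The terms in $f_s$ vanish because $M_sf_s=0$. The terms in $v$ sum to $(R_1-R_T)^\top v$ because $M_sR_{s-1}=R_{s-1}-R_s$. This proves (\ref{rep}). Since $M_s$ and $P_s$ are complementary orthogonal projections,
\[
R_{s-1}^\top R_{s-1}=(M_sR_{s-1})^\top(M_sR_{s-1})+R_s^\top R_s,
\]
and summing gives (\ref{energy}). Orthogonality to $\one$ is preserved because $P_s\one=\one$. Finally, $R_{s-1}$ is $\G_{s-1}$-measurable, so Assumption \ref{as:mix} applied to each column gives $\E[\|R_s\|^2\mid\G_{s-1}]\le\rho^2\|R_{s-1}\|^2$. $\blacksquare$

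\begin{lemma}\label{lem:ex}
Examples (A) and (B) satisfy Assumption \ref{as:mix} with the stated values of $\rho$.
\end{lemma}

\noindent\textbf{Proof:} In (A), the matrix $\E[P_t\mid\G_{t-1}]$ commutes with all permutations, fixes $\one$, and has trace at most $n/k$. On $\one^\perp$ it is therefore a scalar no larger than $(n/k-1)/(n-1)\le1/k$.

In (B), let $M$ be the demeaning matrix of the proposed clusters, and let $\iota_i$ be the $i$-th coordinate vector. Then $\|M_tx\|=\|Mx'\|$, where $x'$ adds $(x_j-x_i)(\iota_i-\iota_j)$ to $x$ for each exchanged pair $\{i,j\}$. Condition on $\G_{t-1}$, $M$ and the pairing. The second moment of $Mx'$ is at least its total variance, which equals
\[
\eta(1-\eta)\sum_{\text{pairs }\{i,j\}}(x_i-x_j)^2\|M(\iota_i-\iota_j)\|^2.
\]
Clusters have at least two members, so $\|M(\iota_i-\iota_j)\|^2\ge1$. For $x\perp\one$, the sum of $(x_i-x_j)^2$ over a random pairing has mean $n\|x\|^2/(n-1)$. Thus $\E[\|M_tx\|^2\mid\G_{t-1}]\ge\eta(1-\eta)\|x\|^2$. $\blacksquare$
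\medskip

The next three lemmas construct observationally equivalent models. In the two models, the posterior distributions of a unit's effect will be translates of one another. Assignments reveal just enough about the unit effects for the cluster effects to absorb the translation.

For $A\ge1$ and $\lambda>0$, let $\mathcal Q(A,\lambda)$ be the set of smooth positive densities $q$ on $\R$ such that $|q^{(j)}|\le A\lambda^jq$ for all $j\ge0$. Such a density has integrable derivatives of all orders. Hence it is bounded, and its derivatives integrate to zero. Its Taylor series about any point converges to it everywhere.

\begin{lemma}\label{lem:density}
There are $\Lambda\ge1$ and a symmetric density $\varphi\in\mathcal Q(1,\Lambda)$ with unit variance and finite fourth moment.
\end{lemma}

\noindent\textbf{Proof:} The entire function $J(z)=(\sin z/z)^6$ satisfies $|J(z)|\le Ce^{6|\operatorname{Im}z|}(1+|z|)^{-6}$. For $j\ge1$, Cauchy's estimate on the circle of radius $j$ about a real point $x$ gives
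\[
|J^{(j)}(x)|\le j!\,j^{-j}Ce^{6j}(1+j)^6(1+|x|)^{-6}\le C_1^j(1+|x|)^{-6}.
\]
Put $g(x)=J(x-\pi/4)+J(x+\pi/4)$. Since $\sin^2(x-\pi/4)+\sin^2(x+\pi/4)=1$, the even function $g$ lies between two positive multiples of $(1+|x|)^{-6}$. Hence $|g^{(j)}|\le C_2^jg$ for all $j$. Normalize $g$ and rescale it to unit variance. $\blacksquare$

\begin{lemma}\label{lem:split}
Let $q\in\mathcal Q(A,\lambda)$, $|x|<1$ and $a>0$, with $a\lambda\le1/4$ and $2A(a\lambda)^2\le\eta<1$. There are densities $q_1,q_{-1}\in\mathcal Q\big(A\frac{1+\eta}{1-\eta},\lambda\big)$ such that, for both $s=1$ and $s=-1$,
\begin{equation}\label{split}
q(w)=\sum_{\ell=\pm1}\frac{1+\ell x}{2}\,q_\ell\big(w-sa(\ell-x)\big),\qquad w\in\R.
\end{equation}
\end{lemma}

\noindent\textbf{Proof:} Define
\[
m_\ell(z)=\frac{\sinh((1+\ell x)z)}{(1+\ell x)z}\cdot\frac{2z}{\sinh2z}=1+\sum_{j\ge1}c_{\ell,j}z^{2j}.
\]
The identity $e^{-sb'}\sinh b+e^{sb}\sinh b'=\sinh(b+b')$, with $b=(1+x)z$ and $b'=(1-x)z$, gives
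\begin{equation}\label{symbol}
\sum_{\ell=\pm1}\frac{1+\ell x}{2}\,m_\ell(z)\,e^{-s(\ell-x)z}=1,\qquad s=\pm1.
\end{equation}
The Taylor coefficients of $z/\sin z$ are the absolute values of those of $z/\sinh z$. Since $0<1+\ell x<2$, we have for $0<r\le1/4$,
\[
\sum_{j\ge1}|c_{\ell,j}|r^{2j}\le\frac{\sinh2r}{\sin2r}-1\le2r^2.
\]
The last inequality holds at $r=1/4$, and the middle expression divided by $r^2$ increases in $r$.

Set $q_\ell=q+\sum_{j\ge1}c_{\ell,j}a^{2j}q^{(2j)}$. This series and each of its derivatives converge uniformly and in $L^1$. Thus $\int q_\ell=1$, $|q_\ell-q|\le\eta q$, and
\[
|q_\ell^{(i)}|\le A\lambda^i(1+\eta)q\le A\frac{1+\eta}{1-\eta}\lambda^iq_\ell.
\]
Expand the right side of (\ref{split}) in Taylor series about $w$. The double series converges absolutely, because $|a^jq^{(j)}(w)|\le A4^{-j}q(w)$. The coefficient of $a^jq^{(j)}(w)$ is the coefficient of $z^j$ on the left side of (\ref{symbol}). Hence the sum is $q(w)$. $\blacksquare$

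\begin{lemma}\label{lem:two}
Let $\theta\in(0,1)$ and $0<d\le\theta^{T-1}/(8\Lambda T^{5/2})$. Fix $\delta_0,e\in\R^p$, a regressor rule with $|W_{i,t}^\top e|\le1$, and a law for $\mu_1$. Fix also a kernel $\kappa$ that, given $x\in[-\theta,\theta]^n$ and $L\in\{-1,1\}^n$, draws a partition on whose clusters $L$ is constant.

Then there are two models, with $\delta=\delta_0\pm de$, that satisfy (i) and (ii) of Theorem \ref{thm:lottery}. In both, $\mu_1$ is independent of $W_1$ and has the given law. For each $t\ge2$ there are a $\sigma$-field $\mathcal H_t$, containing $W_t$ and all earlier data, and an $\mathcal H_t$-measurable $x_t\in[-\theta,\theta]^n$, with the following property. Given $\mathcal H_t$, the partition $\mu_t$ is obtained by drawing independent signs $L_{i,t}$ with means $x_{i,t}$ and then applying $\kappa$.
\end{lemma}

\noindent\textbf{Proof:} Let $a_1=0$ and $a_t=(a_{t-1}+2d)/\theta$. Then
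\begin{equation}\label{abound}
a_t\le2dT\theta^{-(T-1)}\le\frac{1}{4\Lambda T^{3/2}},\qquad t\le T.
\end{equation}
We will generate sign vectors $L_t$, starting from $L_1=\one$. Put
\[
h_t=a_tL_t-dW_te,\qquad x_t=(h_{t-1}+dW_te)/a_t\quad(t\ge2).
\]
Then $|x_{i,t}|\le\theta$ and $h_t-h_{t-1}=a_t(L_t-x_t)$.

Index the models by $s=\pm1$. Model $s$ has $\delta=\delta_0+sde$, cluster effects $f_t=-sa_tL_t$, and fresh i.i.d.\ errors with density $\varphi$ at each date. The vector $f_t$ will be constant on clusters by the choice of $\kappa$. Equation (\ref{model}) becomes
\begin{equation}\label{reduced}
y_t-W_t\delta_0=(v-sh_t)+\varepsilon_t.
\end{equation}
Call the data and the signs generated so far the \emph{record}. Let $\eta=1/(4T)$ and $A_t=\big(\frac{1+\eta}{1-\eta}\big)^{t-1}$, so that $A_t\le2$ for $t\le T$. We construct the models so that the following holds just before each $y_t$ is drawn.
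\begin{quote}
The record has the same law in both models. Given the record, the variables $v_i-sh_{i,t}$ are independent, with densities in $\mathcal Q(A_t,t\Lambda)$ that do not depend on $s$.
\end{quote}
At date 1, draw $W_1$ and $\mu_1$, and set $v=w+sh_1$, where $w$ is independent of them and has i.i.d.\ entries with density $\varphi$. The claim holds, and $\E\|v\|^2\le n(1+d^2)\le2n$.

Suppose that the claim holds at date $t$. By (\ref{reduced}), the law of $y_t$ given the record does not depend on $s$. Observing $y_t$ multiplies the density of each $v_i-sh_{i,t}$ by a translate of $\varphi$ and renormalizes it. The variables remain independent, and their new densities $q_i$ do not depend on $s$. By Leibniz's rule, $q_i\in\mathcal Q(A_t,(t+1)\Lambda)$. If $t=T$, the construction is complete.

Otherwise, draw $W_{t+1}$ by the regressor rule. This leaves the conditional law of $v$ unchanged. Let $\mathcal H_{t+1}$ be generated by the record at this point. By (\ref{abound}), $a_{t+1}(t+1)\Lambda\le1/(4\sqrt T)$. So Lemma \ref{lem:split} applies to $q_i$ with $a=a_{t+1}$ and $x=x_{i,t+1}$, and gives densities $q_{i,\pm1}$. Write $\omega_i=v_i-sh_{i,t}$. Independently across units, set $L_{i,t+1}=\ell$ with probability
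\[
\frac{1+\ell x}{2}\cdot\frac{q_{i,\ell}\big(\omega_i-sa(\ell-x)\big)}{q_i(\omega_i)}.
\]
These probabilities sum to one by (\ref{split}). They depend only on $v_i$ and the record, as the model permits. Now
\[
v_i-sh_{i,t+1}=\omega_i-sa(L_{i,t+1}-x).
\]
Given $\mathcal H_{t+1}$, the pairs $(L_{i,t+1},\,v_i-sh_{i,t+1})$ are therefore independent, with joint densities $\frac{1+\ell x}{2}q_{i,\ell}(\cdot)$. These do not depend on $s$, the sign has mean $x$, and $q_{i,\ell}\in\mathcal Q(A_{t+1},(t+1)\Lambda)$. Finally, draw $\mu_{t+1}$ from $\kappa$, which again leaves the conditional law of $v$ unchanged. This establishes the claim at date $t+1$.

The complete record thus has the same law in both models, and the data are part of it. $\blacksquare$
\medskip

The last lemma shows that signs with small means can be carried by the clusters of a lottery. It uses the chance imbalances, of relative size $k^{-1/2}$, in the composition of the clusters.

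\begin{lemma}\label{lem:lottery}
There are absolute constants $c_0\in(0,1/24]$, $c>0$ and $n_0$ such that the following holds for $n\ge n_0$, $2\le k\le\sqrt n$ and $\theta=c_0/\sqrt k$. For each $x\in[-\theta,\theta]^n$, one can jointly draw independent signs $L_i$ with means $x_i$ and a partition on whose clusters $L$ is constant, so that the partition coincides with a $k$-lottery with probability at least $1-e^{-c\sqrt n}$. The joint law depends measurably on $x$.
\end{lemma}

\noindent\textbf{Proof:} Draw independent auxiliary signs $S_i$ with means $x_i/(2\theta)\in[-1/2,1/2]$. Let $n_\pm$ count the units of each sign. Given $S$, draw independent $N_\pm\sim\mathrm{Bin}(n_\pm,1/2\pm\theta)$. Independently of these variables, order the units at random and form the $k$-lottery.

We will give $L_i=1$ to exactly $N_+$ units with $S_i=1$ and exactly $N_-$ units with $S_i=-1$. Their positions in the ordering will be a fixed function of $(N_+,N_-)$ and of the sequence of auxiliary signs along the ordering. Given $S$, $N_\pm$ and that sequence, the units of each sign are arranged uniformly among the positions of that sign. Hence the selected units form independent uniform subsets of sizes $N_+$ and $N_-$. It follows that, given $S$, the $L_i$ are independent with means $2\theta S_i$. So they are unconditionally independent with means $x_i$. The joint law of $L$ and the partition will be polynomial in $x$.

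Let $X_j$ count the units with $S_i=1$ in block $j$, and let $D=\sum_{j\le G/2}|X_{2j}-X_{2j-1}|$. Given the ordering, each difference $Y=X_{2j}-X_{2j-1}$ is a sum of $2k$ independent terms with range one and variance at least $3/16$. Let $Y_0$ be its centered version and $\tau^2\ge3k/8$ its variance. Then $\E Y_0^4\le3\tau^4+\tau^2$, and H\"older's inequality gives, conditionally on the ordering,
\[
\E|Y|\ge\tfrac12\E|Y_0|\ge\tfrac12\,\tau^3/(\E Y_0^4)^{1/2}\ge c'\sqrt k.
\]
So $D$ has conditional mean at least $2c_1n/\sqrt k$ for large $n$, with an absolute $c_1\in(0,1]$. Set $c_0=c_1/24$, and let $\mathcal E$ be the event that
\begin{enumerate}
\item[(a)] $D\ge c_1n/\sqrt k$;
\item[(b)] $|N_\pm-n_\pm/2|\le2\theta n$;
\item[(c)] at least $2k$ singletons have each auxiliary sign.
\end{enumerate}
Changing one $S_i$ changes $D$ by at most one. By the bounded differences inequality, (a) fails with probability at most $e^{-2c_1^2n/k}$. By Hoeffding's inequality, (b) fails with probability at most $4e^{-2c_0^2n/k}$. There are at least $16\sqrt n\ge16k$ singletons, each having either sign with probability at least $1/4$, so (c) fails with probability at most $2e^{-\sqrt n/2}$. Since $n/k\ge\sqrt n$, we obtain $P(\mathcal E^c)\le e^{-c\sqrt n}$ for large $n$.

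On $\mathcal E$, let $N=N_++N_-$ and $g=\lfloor N/k\rfloor-1$. By (b), $0\le g\le G$ for large $n$, and
\[
k\,\big|g-\lfloor G/2\rfloor\big|\le4\theta n+11\sqrt n.
\]
Call the sum of the $X_j$ over a collection of blocks its \emph{total}. At most $18\sqrt n$ units lie outside the paired blocks. Taking from each pair the block with the larger $X_j$ thus gives a total of at least $n_+/2-9\sqrt n+D/2$. Taking the other block gives a total of at most $n_+/2-D/2$. Add or remove blocks until each of the two collections has $g$ blocks. By (a) and $n/\sqrt k\ge n^{3/4}$, we have $D/2\ge6\theta n+20\sqrt n$ for large $n$. So by (b), the first total is now at least $N_+$ and the second is at most $N_+$.

Pass from the second collection to the first by exchanging one block at a time. Each exchange changes the total by at most $k$. Hence some collection of $g$ blocks has a total $X\in(N_+-k,N_+]$. Since $N-2k<gk\le N-k$, the number $gk-X$ of its units with $S_i=-1$ lies in $(N_--2k,N_-)$. Give $L_i=1$ to these blocks, and use the singletons in (c) to bring the two counts to exactly $N_+$ and $N_-$. All other units get $L_i=-1$. Then $L$ is constant on the clusters of the lottery.

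Off $\mathcal E$, give $L_i=1$ to the first $N_\pm$ positions of each auxiliary sign and $L_i=-1$ to the others, and split each block according to $L$. $\blacksquare$
\medskip

\noindent\textbf{Proof of Theorem \ref{thm:est}:} Apply Lemma \ref{lem:rep} with $R_1=M_1Z$. Then $R_1^\top f_1=0$, $R_1^\top\one=0$, and the left side of (\ref{rep}) is $Z^\top u^*$. This equals $n\hat\Gamma(\hat\delta-\delta)$ when $\hat\Gamma$ is invertible.

The weight on $\varepsilon_s$ in (\ref{rep}) is $\F_s$-measurable, so the error terms are uncorrelated across dates. By (\ref{energy}), their sum has second moment at most $2\sigma^2\E\|R_1\|^2\le2\sigma^2Kn$. By (\ref{decay}) and the Cauchy--Schwarz inequality,
\[
\E\|R_T^\top v\|=\E\|R_T^\top(v-\bar v\one)\|\le n\sqrt K\,V\rho^{T-1}.
\]
This proves (i).

For (ii), use $M_2R_1=R_1-R_2$ to write
\[
Z^\top u^*-R_1^\top(\varepsilon_1-\varepsilon_2)=R_2^\top\varepsilon_2-\sum_{s=3}^T(M_sR_{s-1})^\top\varepsilon_s+R_T^\top v.
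\]
By (\ref{energy}) with $t=2$ and (\ref{decay}), the right side is $O_P(\rho\sqrt n+n\rho^{T-1})=o_P(\sqrt n)$. Similarly, (\ref{unroll}) gives
\[
n(\hat\Gamma-\tilde\Gamma)=R_2^\top W_2-\sum_{s=3}^T(M_sR_{s-1})^\top W_s,
\]
so that $\E\|\hat\Gamma-\tilde\Gamma\|\le2K\rho/(1-\rho)\to0$. Since $n\tilde\Gamma(\tilde\delta-\delta)=R_1^\top(\varepsilon_1-\varepsilon_2)=O_P(\sqrt n)$ and $\tilde\Gamma^{-1}=O_P(1)$, the result follows. $\blacksquare$
\medskip

\noindent\textbf{Proof of Theorem \ref{thm:cs}:} Apply Lemma \ref{lem:rep} with $R_1=Q$, so that $R_T=\Pi Q$. Let $\varepsilon_{T+1}\sim N(0,\sigma^2I)$ be independent of everything else. Then
\[
Q^\top u^*=\xi+R_T^\top(v+\varepsilon_{T+1}),\qquad
\xi=Q^\top\varepsilon_1-\sum_{s=2}^T(M_sR_{s-1})^\top\varepsilon_s-R_T^\top\varepsilon_{T+1}.
\]
Fix a unit vector $\gamma\in\R^p$, and order the terms of $\gamma^\top\xi$ by date and then by unit. They form a martingale difference array. By (\ref{energy}), their conditional variances sum to exactly $2\sigma^2$. Averaging does not increase the largest absolute entry of a vector, so each weight is at most $2\max_i\|Q_i\|$ in absolute value. The conditional fourth moments therefore sum to at most a constant times $\max_i\|Q_i\|^2\to_P0$.

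A martingale difference array whose conditional variances sum to a constant, and which satisfies the conditional Lindeberg condition, has an asymptotically normal sum (Hall and Heyde, 1980, Corollary 3.1 and the remark following it). Hence $\xi\to_dN(0,2\sigma^2I)$. Moreover, $\|R_T^\top\varepsilon_{T+1}\|\le O_P(1)\|R_T\|_{\op}$. So by Assumption \ref{as:clt}(iii), with probability tending to one,
\begin{equation}\label{allow}
\|R_T^\top(v+\varepsilon_{T+1})\|\le\bar V\sqrt n\,\|\Pi Q\|_{\op}.
\end{equation}

Next, apply (\ref{rep}) with $R_1=M_1u_1=M_1(v+\varepsilon_1)$, whose second moment is $O(n)$. The weights on $\varepsilon_s$ are still $\F_s$-measurable for $s\ge2$. So by (\ref{energy}), the sum over $s\ge2$ is $O_P(\sqrt n)$. Given $\F_1$, the term $R_1^\top\varepsilon_1$ has mean $\sigma^2\tr M_1$ and variance $O(\|M_1v\|^2+n)$. Therefore
\[
u_1^\top u^*=\sigma^2\tr M_1+(\Pi u_1)^\top(v-\bar v\one)+O_P(\sqrt n).
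\]
It follows that
\begin{equation}\label{sig}
\sigma^2-o_P(1)\le\hat\sigma^2(\delta)\le\sigma^2+o_P(1)+O_P(1)\|\Pi\|.
\end{equation}
Part (i) follows from the limit of $\xi$, (\ref{allow}), and the lower bound in (\ref{sig}).

For (ii), apply (\ref{decay}) with $R_1=M_1$ and with $R_1=Q$. This gives $\E\|\Pi\|^2\le n\rho^{2(T-1)}\to0$ and $n\E\|\Pi Q\|^2\le pn\rho^{2(T-1)}\to0$. Thus $\hat\sigma^2(\delta)\to_P\sigma^2$, and both sides of (\ref{allow}) are $o_P(1)$.

For (iii), let $T$ be fixed. We have $\|u^*(b)\|\le\sum_t\|M_tu_t(b)\|$, and each term is $O_P(\sqrt n)(1+\|b-\delta\|)$. So $\hat\sigma(b)=O_P(1)(1+\|b-\delta\|)$ uniformly in $b$. Uniformly over $b\in\mathcal C$, it follows that
\[
\|Q^\top W^*(b-\delta)\|\le\|Q^\top u^*(b)\|+\|Q^\top u^*\|=O_P(1)\big(1+\|b-\delta\|+\sqrt n\rho^{T-1}\big).
\]
Also, $n\|\hat\Gamma(b-\delta)\|\le\|Z\|\,\|Q^\top W^*(b-\delta)\|$. Hence
\[
\|b-\delta\|\le O_P(n^{-1/2})\big(1+\|b-\delta\|+\sqrt n\rho^{T-1}\big),
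\]
and rearranging gives the result. $\blacksquare$
\medskip

\noindent\textbf{Proof of Theorem \ref{thm:minimax}:} Theorem \ref{thm:est}(i) and Markov's inequality give the upper bound with $C=20\sqrt2$.

For the lower bound, let $W_1$ be a fixed vector of signs whose sum is 0 or 1, and let $W_t=0$ for $t\ge2$. Let there be a single cluster at date 1. Then $\hat\Gamma=1-\overline{W}_1^{\,2}\ge3/4$, whatever the later clusters are.

First keep a single cluster at all dates, with $v=0$, $f_t=0$ and standard normal errors. The models with $\delta=0$ and $\delta=n^{-1/2}$ belong to the class. Their Kullback--Leibler divergence is $1/2$, so their total variation distance is at most $1/2$ by Pinsker's inequality. Two disjoint events cannot then have probability $4/5$ under the respective models. Hence $r^*\ge1/(2\sqrt n)$. If $n\rho^2<512T^3$, then $\rho^{T-1}\le\rho\le23T^{3/2}n^{-1/2}$, and the lower bound follows.

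Now suppose that $n\rho^2\ge512T^3$. Let $\zeta=1/(8T)$ and $\theta=\rho(1-4\zeta)$, so that $\theta^{T-1}\ge\rho^{T-1}/2$. Apply Lemma \ref{lem:two} with $\delta_0=0$, $e=1$, the largest permitted $d$, and the kernel whose clusters are the level sets of $L$. We obtain two models with the same distribution of the data and with $\delta=\pm d$, where $d\ge\rho^{T-1}/(16\Lambda T^{5/2})$. If they satisfy Assumption \ref{as:mix}, they belong to the class and $r^*\ge d$, which completes the proof.

To verify that assumption, condition on $\mathcal H_t\supset\G_{t-1}$, drop the date from $L_t$ and $x_t$, and fix $z\perp\one$. When $|\bar L|<1$,
\[
\|P_tz\|^2=\frac{(z^\top L)^2}{n(1-\bar L^2)}.
\]
By the independence of the signs,
\[
\E[(z^\top L)^2\mid\mathcal H_t]\le(z^\top x)^2+\|z\|^2\le\big(n(\theta^2-\bar x^2)+1\big)\|z\|^2.
\]
The event $|\bar L-\bar x|>\zeta$ has conditional probability at most $1/(n\zeta^2)$. Off this event, $1-\bar L^2\ge1-2\zeta-\bar x^2\ge2\zeta$, because $\bar x^2\le\theta^2\le1-4\zeta$. Moreover,
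\[
\frac{\theta^2-\bar x^2}{1-2\zeta-\bar x^2}\le\frac{\theta^2}{1-2\zeta}\le\rho^2(1-2\zeta).
\]
Combining these bounds,
\[
\E[\|P_tz\|^2\mid\mathcal H_t]\le\Big(\rho^2(1-2\zeta)+\frac1{2n\zeta}+\frac1{n\zeta^2}\Big)\|z\|^2\le\rho^2\|z\|^2,
\]
where the last step uses $n\rho^2\ge\zeta^{-3}$. Taking expectations given $\G_{t-1}$ yields Assumption \ref{as:mix}. $\blacksquare$
\medskip

\noindent\textbf{Proof of Theorem \ref{thm:lottery}:} Let $\varphi$ be the density of Lemma \ref{lem:density}, and let $\theta=c_0/\sqrt k$. Let $\kappa$ be the conditional law of the partition given $L$ in Lemma \ref{lem:lottery}, and let $\mu_1$ be a $k$-lottery. Choose $c$ no larger than $c_0$, $1/(8\Lambda)$ and the constant $c$ of Lemma \ref{lem:lottery}. Then $d$ is in the range permitted by Lemma \ref{lem:two}, which gives two models satisfying (i) and (ii). For $t\ge2$, the pair $(L_t,\mu_t)$ has, given $\mathcal H_t$, the joint law of Lemma \ref{lem:lottery} with $x=x_t$. The conditional law of the partition is therefore within $e^{-c\sqrt n}$ of a $k$-lottery. Averaging over $\mathcal H_t$, given $W_t$ and the earlier data, yields (iii). $\blacksquare$

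\end{document}
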